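# On the Approximation Threshold of the Integer Airplane Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Integer Airplane Problem (IPA) of Verweij, Aardal and Kant asks for a cheapest circulation of aircraft that delivers parts on trailers using only prescribed loading configurations. They proved that a minimum cost flow heuristic has approximation ratio $O(\ell^{\max})$, where $\ell^{\max}$ is the largest size of a configuration. Their theorem assumes that loads of a single type are admissible, and that costs are symmetric up to a constant factor. We keep the first assumption, remove the second, and determine the best possible ratio for every fixed $\ell^{\max}\ge3$. For arbitrary costs the heuristic has ratio $\ell^{\max}-1$. If trailers are recycled and $c_{ij}\le\beta c_{ji}$, it has ratio $(\ell^{\max}-1)(\beta+1)/(\beta+2)$. Improving either ratio by any $\varepsilon>0$ is NP-hard. For costs with $c_{ij}\le\beta c_{ji}$ we also give a $(2\beta+3)s^{\max}$-approximation algorithm, where $s^{\max}<\ell^{\max}$ counts only the distinct cargo types in a configuration.

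## 1 Introduction

Verweij, Aardal and Kant [VAK97] introduced IPA to model the transport of large airplane parts between factories. A part travels on a trailer, the empty trailer has to travel too, and an aircraft accepts only certain combinations of loaded and empty trailers. This paper determines how well the problem can be approximated in terms of the size of these combinations.

**Problem description.** We use the notation of [VAK97]. There is a set $V$ of $n$ sites and a set $K$ of $d$ commodities, consisting of the aircraft $k_0$, the *parts* and the *trailers*. The part types carried by trailer type $k$ form the set $\mathrm{parts}(k)$, and these sets partition the part types.

A *loading configuration* $\ell$ is a multiset over $K$, with multiplicities $\chi^\ell(k)$. It contains one aircraft, and each of its parts occupies a separate trailer. Thus $\chi^\ell(k_0)=1$, and $\chi^\ell(k)\ge\sum_{k'\in\mathrm{parts}(k)}\chi^\ell(k')$ for every trailer type $k$. The input lists a set $L$ of *admissible* configurations. We put
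$$\ell^{\max}=\max_{\ell\in L}\sum_{k\in K}\chi^\ell(k),\qquad q=\ell^{\max}-1,\qquad \mu_k=\max_{\ell\in L}\chi^\ell(k).$$
As in [VAK97], $L$ must contain the *preferred* configurations. These are the empty aircraft, an aircraft with up to $\mu_k$ empty trailers of one type $k$, and an aircraft with up to $\mu_k$ parts of one type $k$ on their trailers.

Site $i$ has net supply $b_{ik}\in\mathbb Z$ of commodity $k$. Aircraft circulate, so $b_{ik_0}=0$. A flight from $i$ to $j$ costs $c_{ij}\in\mathbb N$. A *plan* $x$ specifies the number $x_{ij\ell}$ of flights from $i$ to $j$ with configuration $\ell\in L$. The problem is
$$
\text{(IPA)}\qquad
\begin{array}{rll}
\min & z(x)=\sum_{i,j,\ell}c_{ij}x_{ij\ell}\\
\text{subject to} & \sum_{j,\ell}\chi^\ell(k)(x_{ij\ell}-x_{ji\ell})=b_{ik} & \forall i\in V,\ k\in K,\\
& x\ge0,\ x\text{ integer.}
\end{array}
$$
Its linear relaxation is called LPA. We assume that the instance is feasible, and we delete commodities with $\mu_k=0$.

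Trailers are *recycled* if $b_{ik}=0$ for all sites $i$ and trailer types $k$, as in the original application. Costs are *$\beta$-symmetric* if $c_{ij}\le\beta c_{ji}$ for all $i,j$. The value $\beta=\infty$ imposes no condition, and we then read $(\beta+1)/(\beta+2)$ as $1$.

**Results.** Theorem 2.6 of [VAK97] states that their Minimum Cost Flow (MCF) heuristic has ratio $O(\ell^{\max})$ when $\beta=O(1)$. For $\ell^{\max}\ge3$ and $\beta\in[1,\infty]$ we prove that it has ratio
$$
\ell^{\max}-1\quad\text{in general,}\qquad\qquad
\frac{\beta+1}{\beta+2}\,(\ell^{\max}-1)\quad\text{if trailers are recycled.}
$$
Our main result is that, for every fixed $\ell^{\max}\ge3$ and $\beta$, no polynomial time algorithm has a smaller constant ratio in either case, unless P = NP.

A better guarantee therefore requires another parameter. Let $s^{\max}$ be the largest number of distinct cargo types in an admissible configuration, where a cargo type is a type of part on its trailer or a type of empty trailer. Then $s^{\max}\le\min(q,d-1)$, and $q/s^{\max}$ can be arbitrarily large. For finite $\beta$ we obtain the ratio $(2\beta+3)s^{\max}$. For fixed $\beta$ this is optimal up to a constant factor, and for $\beta=\infty$ no ratio depending on $s^{\max}$ alone is possible, both unless P = NP.

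**Related literature.** We know of no approximation guarantee for IPA other than that of [VAK97]. A closely related problem is buy-at-bulk network design, in which the cost of an undirected edge is a subadditive function of its total load. The uniform version has an $O(\log n)$-approximation [AA97, FRT04], and a ratio logarithmic in the number of demand pairs was recently obtained for the nonuniform version [GH26]. These models have neither prescribed configurations nor circulating vehicles.

Andrews [And04] proved $\Omega(\log^{1/4-\varepsilon}n)$ hardness for uniform buy-at-bulk. Gørtz [Gør06] proved $\Omega(\min\{\log^{1/4-\varepsilon}n,k^{1-\varepsilon}\})$ hardness for preemptive dial-a-ride with vehicle capacity $k$, which is the closest precursor of our lower bound. Both results assume that NP has no randomised algorithms with quasi-polynomial expected running time.

Our reduction follows the plan of Andrews: labels of a two-prover game become canonical paths, and many copies are wired together so that other paths are long. We combine this with Khot's notion of smoothness [Kho02] and with a wiring gadget of constant size. The resulting reduction is deterministic, accounts for aircraft and empty trailers, and gives the exact constant.

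Our second algorithm uses the forests of Goemans and Williamson [GW95]. The idea of collecting partial loads along a cheap connecting network and shipping full loads directly comes from capacitated routing and network design [CKR01, HRS04].

Section 2 analyses the MCF heuristic, and Section 3 proves the matching lower bounds. Section 4 treats the parameter $s^{\max}$.

## 2 Quality of the Minimum Cost Flow Heuristic

In Section 2.1 we restate the heuristic and give a tool for bounding its cost. In Section 2.2 we derive the two ratios. We use the integrality and decomposition theorems for network flows freely [AMO93].

### 2.1 Units and Flows

A *flow* is a nonnegative function $f$ on $V\times V$. Its net outflow is $\partial f(i)=\sum_j(f(i,j)-f(j,i))$, and its cost is $c(f)=\sum_{i,j}c_{ij}f(i,j)$. It is a *circulation* if $\partial f=0$.

A *unit* of type $k\in K'=K\setminus\{k_0\}$ is a part $k$ on its trailer, or an empty trailer $k$. Let $\hat\chi^\ell(k)$ be the number of such units in $\ell$, and let $\hat b_k\in\mathbb Z^V$ be their supply. For a part these equal $\chi^\ell(k)$ and $b_{\cdot k}$. For a trailer,
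$$\hat\chi^\ell(k)=\chi^\ell(k)-\sum_{k'\in\mathrm{parts}(k)}\chi^\ell(k'),\qquad \hat b_k=b_{\cdot k}-\sum_{k'\in\mathrm{parts}(k)}b_{\cdot k'}.$$
A plan $x\ge0$ induces an aircraft flow and unit flows,
$$y(i,j)=\sum_\ell x_{ij\ell},\qquad g_k(i,j)=\sum_\ell\hat\chi^\ell(k)x_{ij\ell}.$$
It is feasible for LPA exactly when $\partial y=0$ and $\partial g_k=\hat b_k$ for all $k\in K'$. A loaded trailer contributes two elements to a configuration, so
$$2\sum_{k\text{ part}}g_k+\sum_{k\text{ trailer}}g_k\le q\,y.\tag{1}$$

Algorithm 1 turns integer flows $f_k$ with $\partial f_k=\hat b_k$ into a plan.

> **procedure** Complete$(f_k:k\in K')$
> **begin** For all $k,i,j$, ship $f_k(i,j)$ units in $\lceil f_k(i,j)/\mu_k\rceil$ preferred configurations;
> Let $y':=\sum_k\lceil f_k/\mu_k\rceil$;
> Add empty flights along an integer minimum cost flow with net outflow $-\partial y'$
> **end**
>
> Algorithm 1: Completing Unit Flows to a Plan.

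The MCF heuristic of [VAK97] routes the parts, then the remaining excess of trailers, and finally the aircraft. In our notation it applies Complete to integer minimum cost flows $f_k$ for the supplies $\hat b_k$.

**Lemma 2.1** *Complete returns a feasible plan. Its cost is at most $c(Y)$ for every real circulation $Y\ge\sum_k\lceil f_k/\mu_k\rceil$.*

*Proof.* The flow $Y-y'$ is a feasible solution to the last minimum cost flow problem. Hence the empty flights cost at most $c(Y)-c(y')$. Once they are added, the aircraft and all unit types satisfy their conservation constraints. □

### 2.2 The Approximation Ratio

Let $\tilde x$ be the plan returned by the MCF heuristic, and let $f_k$ be its minimum cost flows. Let $x$ be any feasible solution of LPA, with induced flows $y$ and $g_k$. Then $c(f_k)\le c(g_k)$.

**Lemma 2.2** $z(\tilde x)\le q\,z(x)$.

*Proof.* Put $Y=\sum_kf_k+(qy-\sum_kg_k)$. By (1), $Y\ge\sum_kf_k\ge\sum_k\lceil f_k/\mu_k\rceil$. Since $\partial f_k=\partial g_k$ and $\partial y=0$, the flow $Y$ is a circulation. Lemma 2.1 gives $z(\tilde x)\le c(Y)\le q\,c(y)=q\,z(x)$. □

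**Lemma 2.3** *If trailers are recycled and costs are $\beta$-symmetric with $\beta<\infty$, then $z(\tilde x)\le\frac{\beta+1}{\beta+2}\,q\,z(x)$.*

*Proof.* Let $\Phi=\sum_{k\text{ part}}c(f_k)$ and $\Psi=\sum_{k\text{ trailer}}c(f_k)$. Recycling gives $\sum_k\hat b_k=0$, so Lemma 2.1 applies to $Y=\sum_kf_k$. Hence $z(\tilde x)\le\Phi+\Psi$.

For a trailer type $k$, the reversal of $\sum_{k'\in\mathrm{parts}(k)}f_{k'}$ has net outflow $\hat b_k$. Therefore $\Psi\le\beta\Phi$, which is equivalent to
$$\Phi+\Psi\le\frac{\beta+1}{\beta+2}(2\Phi+\Psi).$$
Finally, $2\Phi+\Psi\le q\,z(x)$ by (1). □

**Theorem 2.4** *Let $\ell^{\max}\ge3$. For arbitrary costs, the MCF heuristic is an $(\ell^{\max}-1)$-approximation algorithm for IPA. For recycled trailers and $\beta$-symmetric costs, its ratio is at most $(\ell^{\max}-1)(\beta+1)/(\beta+2)$. Both bounds hold relative to the optimum of LPA.*

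*Proof.* Apply Lemmas 2.2 and 2.3 to an optimal solution of LPA. □

## 3 Hardness of Approximating IPA

We construct instances in which it is hard to decide whether the expensive flights can all be full, or almost every unit has to travel alone. Section 3.1 provides two tools, and Section 3.2 gives the construction. Sections 3.3 and 3.4 analyse the two cases. We write $[m]=\{1,\dots,m\}$.

### 3.1 Games and Permutations

A *game* consists of a bipartite graph $(U,W,E)$, label sets $\Sigma$ for $U$ and $\Sigma'$ for $W$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labelling satisfies $e=(u,w)$ if $\pi_e$ maps the label of $u$ to that of $w$. The *value* of the game is the largest fraction of edges that a labelling satisfies. The game is *regular* if all vertices of $U$ have the same degree $\Delta$ and all vertices of $W$ have the same degree $\Delta'$.

We use the following consequence of the PCP theorem [ALM+98] and parallel repetition [Raz98], applied to the regular instances of Feige [Fei98]. *For every $\delta>0$ it is NP-hard to distinguish value $1$ from value at most $\delta$, for regular games whose degrees and label sets have size bounded in terms of $\delta$ only.*

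The next lemma is a standard form of Khot's smoothing [Kho02]. We include a proof because we need the degrees to remain bounded.

**Lemma 3.1** *The statement above remains true for games that are also* smooth*: for each $u\in U$ and distinct $a,a'\in\Sigma$, at most a fraction $\delta$ of the edges $e$ at $u$ have $\pi_e(a)=\pi_e(a')$.*

*Proof.* Let $t=\lceil1/\delta\rceil$. The new left vertices are the tuples in $U^t$, with labels in $\Sigma^t$. For each position $p\in[t]$ and each edge $e=(u_p,w)$, join $(u_1,\dots,u_t)$ to the tuple obtained by replacing $u_p$ with $w$. The new map applies $\pi_e$ in position $p$ and copies the other positions.

The new degrees are $t\Delta$ and $\Delta'$, and value $1$ is preserved. Fixing $p$ and the vertices in the other positions partitions the new edges into copies of the old graph. In each copy, a satisfied edge satisfies the old constraint in position $p$. Hence the value does not increase. Two labels that differ in position $p$ are distinguished by all edges whose position is not $p$. □

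A word in a family of permutations and their inverses is *reduced* if no letter is next to its formal inverse.

**Lemma 3.2** *Let $\gamma>0$, let $r\ge\gamma^{-2}$ and $\lambda$ be positive integers, and let $\Gamma$ be a finite set. There exist $m$ and permutations $\sigma_{\alpha,i}$ of $[m]$, for $\alpha\in\Gamma$ and $i\in[r]$, with the following properties.*

*(a) For all distinct $\alpha,\alpha'\in\Gamma$ and all $S,S'\subseteq[m]$,*
$$\sum_{i=1}^r|\sigma_{\alpha,i}(S)\cap\sigma_{\alpha',i}(S')|\le rm\Big(\frac{|S||S'|}{m^2}+\gamma\Big).$$

*(b) At most $\gamma m$ points are fixed by some nonempty reduced word of length at most $\lambda$.*

*Proof.* Choose the permutations independently and uniformly. The terms in (a) are independent hypergeometric variables with mean $|S||S'|/m$. By Hoeffding's bound for sampling without replacement [Hoe63], each term $X$ satisfies $\mathbb E\,e^{\theta(X-\mathbb EX)}\le e^{\theta^2m/8}$ for all real $\theta$. A given inequality in (a) therefore fails with probability at most $e^{-2\gamma^2rm}\le e^{-2m}$. There are at most $|\Gamma|^24^m$ inequalities, so (a) holds with probability tending to $1$ as $m\to\infty$.

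For (b), follow a point through a reduced word, exposing values of the permutations as they are needed. As long as the visited points are distinct, the next value is unexposed and is uniform among at least $m-\lambda$ points. The word thus fixes the point with probability at most $\lambda^2/(m-\lambda)$. The number of words does not depend on $m$, so the expected number of points counted in (b) stays bounded. By Markov's inequality, (b) also holds with probability tending to $1$. □

### 3.2 The Construction

Fix $q\ge2$ and a rational $\beta\ge1$. Choose positive multiples $P,Q$ of $q$ with $Q=\beta P$, and put $h=P+Q$. Next fix $\delta\in(0,1)$ and take a game from Lemma 3.1, with $R=|\Sigma|$. Let $H\ge1/\delta$ be a fixed multiple of $P$, and define
$$\Lambda=\lceil qH/\delta\rceil,\qquad\gamma=\delta/R^2,\qquad r=\max\{\lceil\gamma^{-2}\rceil,\Lambda\},$$
$$\nu=\Delta(\Delta')^{h-1},\qquad D=h\nu r,\qquad M=\lceil qDH/\delta\rceil.$$

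A *test* is a tuple $\tau=(e_1,\dots,e_h)$ of edges with a common end in $W$. Repetitions are allowed. Let $\mathcal T$ be the set of tests. The *slot* $(\tau,j)$ belongs to the end of $e_j$ in $U$. It is *outward* if $j\le P$ and *homeward* otherwise. For each $j$, every $u\in U$ has exactly $\nu$ slots with index $j$, so $|\mathcal T|=\nu|U|$.

A test shares a vertex of $U$ with fewer than $h^2\nu$ other tests. Greedy colouring gives a map $\kappa:\mathcal T\to[h^2\nu]$ under which distinct tests sharing a vertex of $U$ have different colours. Apply Lemma 3.2 with
$$\Gamma=[h^2\nu]\times[h]\times\Sigma,\qquad\lambda=4M+5.$$
The arguments of the lemma are bounded independently of the size of the game. The permutations can therefore be found by exhaustive search in constant time.

**The graph.** We build a multigraph $G$ whose vertices are the sites. An *order* is a pair $o=(u,v)\in U\times[m]$, and there are $N=|U|m$ orders. Each order has its own two *terminals* $s_o$ and $t_o$. For each element of $\mathcal T\times\Sigma'\times[r]\times[m]$ there is a *gate*, which is an edge between two new vertices called its entrance and its exit.

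To an order $o=(u,v)$, a label $a\in\Sigma$, a slot $(\tau,j)$ of $u$ and an index $i\in[r]$ we associate the gate
$$\big(\tau,\ \pi_{e_j}(a),\ i,\ \sigma_{(\kappa(\tau),j,a),i}(v)\big).\tag{2}$$
For each $o$ and $a$ we form two *chains*:

- The outward chain runs from $s_o$ to $t_o$ through the $P\nu r$ gates given by the outward slots.
- The homeward chain runs from $t_o$ to $s_o$ through the $Q\nu r$ gates given by the homeward slots.

A chain takes its gates in an arbitrary fixed sequence, each from entrance to exit. Its gates and terminals are linked by new edges, called *connectors* of $o$. Each connector belongs to only one chain.

**The costs.** A gate costs $H$ from entrance to exit and $\beta H$ in the other direction. A connector costs $\Lambda$ in both directions if it meets a terminal, and $1$ otherwise. Put
$$Z=NDH,\qquad\text{and note that}\qquad ND=h|\mathcal T|rm.\tag{3}$$
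The cost of a flight is the directed distance in $G$, truncated at $Z$. These costs are $\beta$-symmetric integers and satisfy the triangle inequality.

**The commodities.** Each order $o$ has its own part type and its own recycled trailer type. One part is supplied at $s_o$ and demanded at $t_o$. Thus a loaded unit must travel from $s_o$ to $t_o$, and an empty unit from $t_o$ to $s_o$. All configurations of size at most $q+1$ are admissible. Since $q$ is fixed, the whole instance is built in polynomial time.

### 3.3 Games of Value One

Put $\rho=q(\beta+1)/(\beta+2)$.

**Lemma 3.3** *If the game has value $1$, there is a feasible plan of cost at most $(1/\rho+6\delta)Z$.*

*Proof.* Fix a labelling that satisfies all edges. For each order $(u,v)$, take the two chains for the label of $u$. Send the loaded unit along the outward chain and the empty unit along the homeward chain.

A gate of test $\tau$ is used exactly when its second coordinate is the label of the common end of $\tau$. In that case (2) shows that it is used exactly once for each $j\in[h]$. Hence $|\mathcal T|rm$ gates are used, each by $P$ loaded and $Q$ empty units.

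These units fit into $J=(2P+Q)/q$ flights. Indeed,
$$J\lfloor q/2\rfloor\ge(3P/q)(q/3)=P,$$
so the loaded units fit, and they leave $Jq-2P=Q$ places for the empty units. Note that $J/h=1/\rho\le1$.

It remains to balance the aircraft. The two chosen chains of an order form a closed walk. The sum of these walks, multiplied by $J/h$, is a circulation on $G$. It has value $J$ on the used gates, at most $1$ on the used connectors, and $0$ elsewhere. By integrality there is an integer circulation with the same three properties.

Fly this circulation, with the above loads on the gates and with no load on the connectors. On each used connector, add one flight with its unit and one empty return flight. The resulting plan is feasible.

Each order uses four connectors of cost $\Lambda$ and $D-2$ connectors of cost $1$. Since $h\ge4$ and $r\ge\Lambda$, we have $D\ge4\Lambda$. By (3), the cost is at most
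$$|\mathcal T|rm\,JH+3N(D+4\Lambda)\le Z/\rho+6ND\le(1/\rho+6\delta)Z.\qquad□$$

### 3.4 Games of Small Value

We first show that most short paths follow a chain. Let $I$ be the bipartite multigraph whose nodes are the orders and the gates, with one edge for each association (2). Call an order *good* if the nodes within distance $2M+2$ of it induce a tree in $I$.

**Lemma 3.4** *At most $\delta N$ orders are not good.*

*Proof.* Distinct edges of $I$ with a common node use permutations with distinct indices. At an order this follows from the choice of $\kappa$. At a gate, $\tau$ and $i$ are fixed, and the pair $(j,a)$ then determines the edge.

Suppose that $(u,v)$ is not good. A breadth-first search tree and one further edge give a nonempty closed walk from $(u,v)$ of length at most $4M+5$, in which consecutive edges are distinct. Each step applies a permutation or its inverse to the last coordinate of the current node. The resulting word is reduced and fixes $v$. By Lemma 3.2(b), this happens for at most $\gamma m\le\delta m$ values of $v$. □

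**Lemma 3.5** *Let $o$ be good, and let $\Pi$ be a simple path in $G$ between its terminals with at most $M$ edges. Then $\Pi$ follows one chain of $o$, forwards or backwards, except that some gates are replaced by edge-disjoint detours. Each detour costs at least $\Lambda$.*

*Proof.* Let $T$ be the tree around $o$ in $I$. Say that an order owns its terminals and that a gate owns its ends. Owners of adjacent vertices of $G$ have distance at most $2$ in $I$. Hence $T$ contains the owner of every vertex of $\Pi$. It also contains every order $o'$ that has a connector on $\Pi$, together with all neighbours of $o'$.

For such an order $o'$, define *shrinking at $o'$* as follows. Keep the two terminals of $o'$. For each component of $T-o'$, identify all vertices owned by nodes of that component.

The gates on the chains of $o'$ are distinct and lie in distinct components. The connectors of $o'$ therefore become a graph $\Theta_{o'}$ consisting of $2R$ internally disjoint paths between the terminals. Every gate in $T$ collapses to a point. So does every connector on $\Pi$ of another order $o''$, because the owners of its ends lie in the component of $o''$.

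Shrinking at $o$ turns $\Pi$ into a trail between the terminals of $\Theta_o$ that meets no terminal in between. This trail is one of the $2R$ paths. Thus $\Pi$ uses the connectors of one chain in sequence, and between two consecutive ones it travels from one end of a gate to the other.

If such a subpath is not the gate itself, it forms a cycle with the gate. Gates are vertex-disjoint, so the cycle contains a connector of some order $o'$. Shrinking at $o'$ turns the cycle into a nonempty closed trail in $\Theta_{o'}$, and every such trail meets a terminal. Hence the subpath contains a connector of cost $\Lambda$. □

Now assign to each of the $2N$ units an arbitrary chain of its order, traversed from the origin of the unit to its destination. A *passage* is a unit together with one gate position on its chain. The *arc* of the passage is that gate, directed as the unit traverses it. A *collision* is an ordered pair of distinct passages with the same arc.

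**Lemma 3.6** *If the game has value at most $\delta$, every assignment has at most $8h\delta ND$ collisions.*

*Proof.* For $\omega\in\{\text{loaded},\text{empty}\}$, let $S^\omega_{u,a}$ be the set of $v$ such that the unit of kind $\omega$ of order $(u,v)$ is assigned a chain with label $a$. Then $p^\omega_u(a)=|S^\omega_{u,a}|/m$ defines a probability distribution on $\Sigma$.

The two passages of a collision have the same test $\tau$ and the same index $i$. Let their slot indices be $j,j'$, their labels $a,a'$, and their kinds $\omega,\omega'$. Then
$$\pi_{e_j}(a)=\pi_{e_{j'}}(a')\qquad\text{and}\qquad(j,a)\ne(j',a').\tag{4}$$
To see the second condition, suppose that $(j,a)=(j',a')$. By (2), the passages then have the same order and the same position on the same chain. They must belong to the two different units of that order, and these traverse the gate in opposite directions.

Fix $\tau,j,j',\omega,\omega'$, and let $u,u'$ be the ends of $e_j,e_{j'}$ in $U$. By Lemma 3.2(a), the number of collisions with these data is at most
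$$rm\Big(R^2\gamma+\sum_{a,a'\text{ satisfying (4)}}p^\omega_u(a)\,p^{\omega'}_{u'}(a')\Big).\tag{5}$$
We claim that the sum in (5) has average at most $\delta$ over $\tau\in\mathcal T$.

If $j=j'$, then $a\ne a'$ and $e_j$ is a uniform edge, so the claim follows from smoothness.

If $j\ne j'$, then $e_j$ and $e_{j'}$ are independent uniform edges at a uniform vertex of $W$. Consider the following random labelling, in which all choices are independent. Each $u\in U$ draws its label from $p^\omega_u$. Each $w\in W$ picks a uniform edge $e'=(u',w)$, draws $a'$ from $p^{\omega'}_{u'}$, and takes the label $\pi_{e'}(a')$. The average in question is the expected fraction of satisfied edges, which is at most $\delta$.

Finally, sum (5) over $\tau$ and over the $4h^2$ choices of $j,j',\omega,\omega'$. Since $R^2\gamma=\delta$, the total is at most $8h^2\delta|\mathcal T|rm$, which equals $8h\delta ND$ by (3). □

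**Lemma 3.7** *If the game has value at most $\delta$, every feasible integer plan costs at least $(1-(8h+4)\beta\delta)Z$.*

*Proof.* Consider a plan of cost less than $Z$. None of its flights has a truncated cost. We may therefore replace each flight by flights along a shortest path in $G$, with the same configuration and the same total cost.

For each unit, choose a simple path from its origin to its destination in the support of its flow. Every arc of such a path is flown at least once. A flight carries at most $q$ units, so the $2N$ paths have total cost at most $qZ$.

Call a unit *exceptional* if its order is not good or its path has more than $M$ edges. Every edge costs at least $1$, so by Lemma 3.4 there are at most $2\delta N+qZ/M\le3\delta N$ exceptional units. Assign to each of them an arbitrary chain of its order. Assign to every other unit the chain given by Lemma 3.5.

The passage arcs of a loaded unit cost $P\nu rH$ in total on an outward chain, and $Q\nu r\beta H\ge P\nu rH$ on a homeward chain. Those of an empty unit cost $Q\nu rH$ on a homeward chain, and $P\nu r\beta H=Q\nu rH$ on an outward chain. Summed over all passages, the cost is thus at least $N(P+Q)\nu rH=Z$.

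We discard three sets of passages:

1. Passages of exceptional units. There are at most $3\delta ND$ of these.
2. Passages whose gate is replaced by a detour. There are at most $qZ/\Lambda\le\delta ND$ of these.
3. Passages that occur in a collision. Each is the first member of some collision, so by Lemma 3.6 there are at most $8h\delta ND$ of these.

The remaining passages have distinct arcs, and the plan flies all of these arcs. A discarded passage costs at most $\beta H$. The plan therefore costs at least $Z-\beta H(8h+4)\delta ND$, as claimed. □

**Theorem 3.8** *Fix $\ell^{\max}\ge3$, $\beta\in[1,\infty]$ and $\varepsilon>0$. It is NP-hard to approximate IPA*

*(a) within $(\ell^{\max}-1)(\beta+1)/(\beta+2)-\varepsilon$, for recycled trailers and $\beta$-symmetric costs;*

*(b) within $\ell^{\max}-1-\varepsilon$, for symmetric costs, when trailers may have supplies and demands.*

*Both statements hold even if the costs satisfy the triangle inequality and all configurations of size at most $\ell^{\max}$ are admissible. Hence both ratios of Theorem 2.4 are optimal unless P = NP.*

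*Proof.* For rational $\beta$, Lemmas 3.3 and 3.7 give an NP-hard gap of
$$\frac{1-(8h+4)\beta\delta}{1/\rho+6\delta}.$$
Since $h$ does not depend on $\delta$, the gap tends to $\rho$ as $\delta\to0$. For irrational or infinite $\beta$, use rational values tending to $\beta$ from below. This proves (a).

For (b), use the same graph with $\beta=1$. Give each order two trailer types and no part. One trailer of the first type must go from $s_o$ to $t_o$, and one of the second type from $t_o$ to $s_o$.

Any $q$ units now fit into one flight. The proof of Lemma 3.3 therefore applies with $J=h/q$ and gives cost at most $(1/q+6\delta)Z$. Lemmas 3.6 and 3.7 use only the origins and destinations of the units and the bound of $q$ units per flight, so they remain valid. The gap now tends to $q$. □

## 4 Configurations with Few Cargo Types

In the notation of Section 2,
$$s^{\max}=\max_{\ell\in L}|\{k\in K':\hat\chi^\ell(k)>0\}|.$$
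In Section 4.1 we give an algorithm whose ratio depends on $s^{\max}$ and $\beta$ only. In Section 4.2 we show that both parameters are needed.

### 4.1 The Forest Algorithm

The MCF heuristic does not benefit from a small value of $s^{\max}$. Take a single trailer type $k$ with $\mu_k=q$, and two groups of $q$ sites. Flights cost $1$ inside a group and $H$ between the groups. Each site of the first group supplies one trailer, and each site of the second demands one. The heuristic ships all trailers separately and pays $2qH$. Collecting them first costs at most $2H+4q$. The ratio thus tends to $q$ as $H$ grows, although $s^{\max}=1$.

Our algorithm collects units along a forest. Give the undirected edge $\{i,j\}$ the weight $w_{ij}=c_{ij}+c_{ji}$. Call an edge set *$k$-balanced* if $\hat b_k$ sums to zero on each of its components, including isolated sites. Equivalently, it crosses every cut $S$ with $\sum_{i\in S}\hat b_k(i)\ne0$.

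The indicator function of these cuts is *proper*: it vanishes on $V$, it is invariant under complementation, and it vanishes on a disjoint union whenever it vanishes on both sets. For a proper function, the algorithm of Goemans and Williamson [GW95] finds a forest crossing all required cuts, with weight at most twice the minimum. It takes $O(n^2\log n)$ time here. Let $F_k$ be the forest found for type $k$.

Let $x^*$ be an optimal solution of IPA, with induced flows $y$ and $g_k$. Assume that the costs are $\beta$-symmetric with $\beta<\infty$.

**Lemma 4.1** $\sum_kw(F_k)\le2(\beta+1)s^{\max}z(x^*)$.

*Proof.* The undirected support of $g_k$ is $k$-balanced. Since $x^*$ is integer, the weight of this support is at most $\beta+1$ times the cost of the flights that carry a unit of type $k$. Each flight is counted for at most $s^{\max}$ types. □

**Lemma 4.2** *Given $F_k$, one minimum cost flow computation yields an integer flow $f_k$ with $\partial f_k=\hat b_k$, for which there is a real flow $Y_k$ satisfying*
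$$Y_k\ge\lceil f_k/\mu_k\rceil,\qquad\partial Y_k=\hat b_k/\mu_k,\qquad c(Y_k)\le c(g_k)/\mu_k+w(F_k).$$

*Proof.* Orient $F_k$ arbitrarily. As the forest is $k$-balanced, there is an integer function $\varphi$ on its arcs, possibly with negative values, such that $\partial\varphi=\hat b_k$. Minimise $c(f')$ over flows $f'$ on $V\times V$ and functions $\psi$ on $F_k$, subject to
$$\partial f'=\partial\psi,\qquad\lfloor\varphi/\mu_k\rfloor\le\psi\le\lceil\varphi/\mu_k\rceil.$$
This is a minimum cost circulation problem with integer bounds, in which $\psi$ is placed on the reversed forest arcs. It therefore has an integer optimum $(f',\psi)$. The pair $(g_k/\mu_k,\varphi/\mu_k)$ is feasible, so $c(f')\le c(g_k)/\mu_k$.

The remainder $\eta=\varphi/\mu_k-\psi$ satisfies $|\eta|<1$. Reverse the forest arcs on which $\eta$ is negative, changing its sign there. This preserves $\partial\eta$ and gives $0\le\eta<1$. Then $f_k=\mu_k(f'+\eta)$ is an integer flow with net outflow $\hat b_k$.

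Obtain $Y_k$ from $f'+\eta$ by adding $1-\eta(i,j)$ in both directions of every forest arc $(i,j)$. This does not change the net outflow. The flow $Y_k-f'$ equals $1$ on the forest arcs, lies in $[0,1]$ on their reversals, and vanishes elsewhere. The two inequalities follow. □

> **procedure** IPAbyForests
> **begin for** $k\in K'$ **do** compute $F_k$, and then $f_k$ as in Lemma 4.2;
> **return** Complete$(f_k:k\in K')$
> **end**
>
> Algorithm 2: The Forest Algorithm.

**Theorem 4.3** *For $\beta$-symmetric costs with $\beta<\infty$, Algorithm 2 is a $(2\beta+3)s^{\max}$-approximation algorithm for IPA. Given the numbers $\mu_k$, it uses $d$ minimum cost flow computations, like the MCF heuristic, and $O(dn^2\log n)$ further time.*

*Proof.* Every $\ell\in L$ satisfies $\sum_k\hat\chi^\ell(k)/\mu_k\le s^{\max}$. Hence the bracket in
$$Y=\sum_kY_k+\Big(s^{\max}y-\sum_kg_k/\mu_k\Big)$$
is nonnegative. By Lemma 4.2, $Y$ is a circulation with $Y\ge\sum_k\lceil f_k/\mu_k\rceil$. By Lemmas 2.1, 4.1 and 4.2, the returned plan is feasible and costs at most
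$$c(Y)\le s^{\max}z(x^*)+\sum_kw(F_k)\le(2\beta+3)s^{\max}z(x^*).$$
The algorithm computes one forest and one flow for each $k\in K'$, and one more flow in Complete. □

Returning the cheaper of this plan and the MCF plan achieves the bounds of Theorems 2.4 and 4.3 simultaneously.

*Remark.* The analysis in [VAK97] also allows a nonzero aircraft supply $b_{\cdot k_0}$. In that variant, the last flow in Complete has net outflow $b_{\cdot k_0}-\partial y'$, and Lemma 2.1 holds for flows $Y$ with $\partial Y=b_{\cdot k_0}$. Adding $s^{\max}-1$ reversed copies of $y$ to the flow $Y$ above meets this condition. The ratio is then at most $3(\beta+1)s^{\max}$.

### 4.2 Limits of the Approach

The instances of Theorem 3.8(b) have $s^{\max}\le q$. Thus, for each fixed $s\ge2$, it is NP-hard to achieve the ratio $s-\varepsilon$ on symmetric instances with $s^{\max}\le s$. Theorem 4.3 achieves $5s$ on these instances. We finally show that Theorem 4.3, unlike Theorem 2.4, needs some restriction on the costs.

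**Theorem 4.4** *For arbitrary costs and arbitrary trailer supplies, it is NP-hard to approximate IPA within any constant, even if $s^{\max}=1$.*

*Proof.* Take a set cover instance with $m$ elements and optimum $\xi$, where $1\le\xi\le m$. Approximating $\xi$ within any constant is NP-hard [DS14].

Make $t=m^2$ copies of the instance. Copy $p$ has a root $r_p$, a site for each set, and a site for each element. It has its own trailer type, with supply $m$ at $r_p$ and demand $1$ at each element site. Only the preferred configurations are admissible, with $\mu_k=m$ for each trailer type.

Add sites $v_1,\dots,v_{t+1}$. The arcs from $r_p$ to the set sites of copy $p$ cost $1$. The following arcs cost $0$:

- from $v_p$ to $r_p$ and to the set sites of copy $p$;
- from each set site to the sites of its elements in the same copy;
- from the element sites of copy $p$ to $v_{p+1}$.

All other arcs cost $m$.

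The flights carrying the trailers of copy $p$ either include one of cost $m$, or include flights from $r_p$ to the sets of a cover. Different trailer types use different flights. Hence $z(x^*)\ge t\xi$.

Conversely, take a minimum cover and assign each element to a set of the cover that contains it. Use one aircraft per element. In copy $p$, this aircraft flies from $v_p$ to the assigned set, carries one trailer to its element, and continues to $v_{p+1}$. For each set of the cover, one of its aircraft reaches it through $r_p$ and brings all the trailers needed there. At the end, all $m$ aircraft return from $v_{t+1}$ to $v_1$, at total cost $m^2=t$.

Thus $t\xi\le z(x^*)\le t(\xi+1)\le2t\xi$, and a constant ratio for IPA would give one for set cover. □

Two questions remain open. One is whether the dependence on $\beta$ in Theorem 4.3 can be made sublinear. The other is the best ratio for a fixed number of sites, since our reductions use many sites and the data of [VAK97] have only six.

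## References

[AA97] Awerbuch, B. and Azar, Y. Buy-at-bulk network design. In Proc. *38th IEEE Symp. on Foundations of Computer Science* (1997), pp. 542–547.

[ALM+98] Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM* **45** (1998), 501–555.

[AMO93] Ahuja, R. K., Magnanti, T. L., and Orlin, J. B. *Network Flows.* Prentice Hall, 1993.

[And04] Andrews, M. Hardness of buy-at-bulk network design. In Proc. *45th IEEE Symp. on Foundations of Computer Science* (2004), pp. 115–124.

[CKR01] Charikar, M., Khuller, S., and Raghavachari, B. Algorithms for capacitated vehicle routing. *SIAM J. Comput.* **31** (2001), 665–682.

[DS14] Dinur, I. and Steurer, D. Analytical approach to parallel repetition. In Proc. *46th ACM Symp. on Theory of Computing* (2014), pp. 624–633.

[Fei98] Feige, U. A threshold of ln n for approximating set cover. *J. ACM* **45** (1998), 634–652.

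[FRT04] Fakcharoenphol, J., Rao, S., and Talwar, K. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.* **69** (2004), 485–497.

[GH26] Gholami, I. and Hajiaghayi, M. Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[Gør06] Gørtz, I. L. Hardness of preemptive finite capacity dial-a-ride. In Proc. *APPROX-RANDOM* (2006), pp. 200–211.

[GW95] Goemans, M. X. and Williamson, D. P. A general approximation technique for constrained forest problems. *SIAM J. Comput.* **24** (1995), 296–317.

[Hoe63] Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** (1963), 13–30.

[HRS04] Hassin, R., Ravi, R., and Salman, F. S. Approximation algorithms for a capacitated network design problem. *Algorithmica* **38** (2004), 417–431.

[Kho02] Khot, S. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In Proc. *43rd IEEE Symp. on Foundations of Computer Science* (2002), pp. 23–32.

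[Raz98] Raz, R. A parallel repetition theorem. *SIAM J. Comput.* **27** (1998), 763–803.

[VAK97] Verweij, B., Aardal, K., and Kant, G. On an integer multicommodity flow problem from the airplane industry. Tech. Rep. UU-CS-1997-38, Utrecht University, 1997.
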